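\documentclass[journal,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\ob}{\bar{\boldsymbol{\omega}}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{A Short Proof of the Convergence Bound for Route-and-Aggregate
Decentralized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Route-and-Aggregate (R\&A) decentralized federated learning (D-FL),
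clients send their models along multi-hop routes and average the packets
that arrive intact. Li \emph{et al.} bounded the error after one round
of this method by the end-to-end packet error rates of the routes. This
paper gives a short, self-contained proof of a stronger bound. The proof
consists of one recursion for a single client and one deterministic
inequality for the aggregation coefficients. The recursion adapts the
moving reference points of Mishchenko, Khaled, and Richt\'arik. The
disagreement between clients during training is never estimated, and
reception patterns are never enumerated. The result allows correlated
packet errors, doubles the range of learning rates, and measures data
heterogeneity only at the optimum. One coefficient of the original
theorem is misprinted, and we show that the printed version is false for
two or more local epochs. We recover the theorem with the value of that
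coefficient given by its authors' own recursion, and with all other
coefficients unchanged.
\end{abstract}

\begin{IEEEkeywords}
Decentralized federated learning, routing, packet error, local gradient
descent, convergence.
\end{IEEEkeywords}

\section{Introduction}

Decentralized federated learning (D-FL) trains a common model over a
network that has no server. When the links lose packets, different
clients aggregate different data, and they begin the next round from
different models. A convergence analysis must account for this
inconsistency, as well as for the drift caused by several epochs of
training on heterogeneous data.

Li, Lv, Ni, Zhao, Hossain, and Poor~\cite{RA} introduced
Route-and-Aggregate (R\&A) D-FL, in which models travel along selected
routes and each receiver rescales its aggregation coefficients over the
packets that it has decoded. Their main result,
\cite[Theorem~1]{RA}, bounds the error after one round in terms of the
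end-to-end (E2E) packet error rates (PERs). It is the basis of their
routing strategy.

The proof in~\cite{RA} uses five lemmas and four appendices. It derives
a recursion for the disagreement between the clients and feeds it into a
second recursion for their average. The first epoch is treated by a
separate comparison with a centralized step. The resulting bias terms
are converted into matrix norms, and the expected norm of a bias matrix
is bounded by summing over all subsets of successful senders.

This paper shows that these steps can be avoided. We compare each client
with a point that leaves the global optimum along a straight line. These
points average to the optimum at every epoch, so the clients can be
analyzed one at a time and combined by Jensen's inequality. Our
contributions are the following.
\begin{itemize}
\item We treat local training by a single recursion, which involves one
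client and holds for any starting model. It replaces the two coupled
recursions and the centralized comparison.
\item We bound the aggregation error for every realization of the packet
errors. The bound is linear in the error indicators, so its expectation
requires neither enumeration nor independence.
\item We obtain a bound that implies \cite[Theorem~1]{RA} term by term,
under weaker assumptions and with no coefficient that grows
exponentially in the number of epochs. Here, the misprinted coefficient
$\zeta_2$ takes the value given by the recursion in~\cite{RA}. A
counterexample shows that a correction is necessary.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and
Section~\ref{sec:model} recalls the model. Section~\ref{sec:analysis}
states and proves the bound. Section~\ref{sec:example} gives the
counterexample, and Section~\ref{sec:conclusion} concludes.

\textit{Notation:} We write $(\cdot)^\dagger$ for the transpose, and
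$\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of a
matrix. Empty sums are zero. Table~\ref{tab:notation} collects the main
symbols, which follow~\cite{RA} where possible.

\begin{table}[t]
\centering
\caption{Main symbols}\label{tab:notation}
\begin{tabular}{l|p{6.2cm}}
\hline
\textbf{Symbol} & \textbf{Meaning}\\
\hline
$\V$, $N$ & Client set and its size\\
$t$, $i$, $l$ & Round, epoch, and segment indices\\
$I$, $\eta$ & Epochs per round and learning rate\\
$p_n$, $p_{\max}$ & Weight of client $n$ and the largest weight\\
$\om_{n,i}^t$ & Model of client $n$ after $i$ epochs of round $t$\\
$\ob_I^t$ & Error-free weighted average of the trained models\\
$\bw_n^t$ & Average actually formed by client $n$\\
$\bw^*$ & Minimizer of the global loss\\
$\bW_l^t$ & Matrix of the $l$-th segments of the trained models\\
$e_{m,n,l}^t$ & Indicator that segment $l$ from $m$ reaches $n$ intact\\
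$1-\varrho_{m,n}^t$ & E2E-PER of the route from $m$ to $n$\\
\hline
\end{tabular}
\end{table}

\section{Related Works}\label{sec:related}

A standard analysis of local gradient methods follows the average of the
clients' models and separately controls their variance. Khaled,
Mishchenko, and Richt\'arik~\cite{LocalGD} did this for heterogeneous
data and error-free averaging. They measured heterogeneity by the local
gradients at the optimum, as we do. The analysis of gossip over lossy
links in~\cite{Gossip} has the same two-part structure, and so does the
proof in~\cite{RA}, which is the only earlier proof of the R\&A bound
known to us. More recently, He \emph{et al.}~\cite{Pruning} studied the
same aggregation rule with model pruning, for one local step per round.

The closest work in technique concerns random reshuffling. Mishchenko,
Khaled, and Richt\'arik~\cite{RR} compared the iterates with
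\emph{limit points}, obtained by moving away from the optimum along
gradients evaluated at the optimum. In~\cite{FedRR}, they carried this
idea over to federated learning with exact averaging. Our reference
points are their limit points, and inequality~\eqref{eq:step-b} below is
the deterministic form of the first line of \cite[Eq.~(8)]{RR}. They
then discard a nonpositive term and obtain the factor $1-\mu\eta$ per
step, where $\mu$ is the strong convexity constant. For small $\eta$,
this factor is too large to yield the bound of~\cite{RA}. We keep the
term, which gives the required factors.

For the aggregation error, the expression
$\sum_m(1-\varrho_{m,n}^t)(p_m^2+p_m)$ is due to \cite[Lemma~3]{RA}. The
two facts behind it are also used there, inside sums over subsets: the
normalized coefficients add up to one, and $x^2\le x$ on $[0,1]$. We
apply them before taking expectations. No result of the works above is
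assumed in our proof.

\section{System Model and Assumptions}\label{sec:model}

We use the model of~\cite{RA}, with clients $\V=\{1,\dots,N\}$.

\subsection{Channel Model}

A model $\bx\in\mathbb{R}^M$ is cut into segments
$\bx(l)\in\mathbb{R}^K$, $l=1,\dots,\lceil M/K\rceil$, the last of which
is padded with zeros if necessary. Each segment is sent as one packet.
Let $e_{m,n,l}^t=1$ if the $l$-th packet of client $m$ reaches client
$n$ intact in round $t$, and $e_{m,n,l}^t=0$ otherwise. Given the models
being sent,
\begin{equation}\label{eq:marginal}
\Pr(e_{m,n,l}^t=1)=\varrho_{m,n}^t .
\end{equation}
A client always has its own model, so $e_{n,n,l}^t=1$. In~\cite{RA},
$\varrho_{m,n}^t$ is the product of the one-hop packet success rates
along the selected route. We need only~\eqref{eq:marginal}, and the
indicators may depend on one another in any way.

\subsection{D-FL Model}

Client $n$ has a loss $F_n:\mathbb{R}^M\to\mathbb{R}$ and a weight
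$p_n>0$, with $\sum_n p_n=1$. Let $\bp=[p_1,\dots,p_N]$ and
$p_{\max}=\max_n p_n=\|\mathrm{diag}(\bp)\|$. The global loss
$F=\sum_n p_nF_n$ is minimized at $\bw^*$.

\subsubsection{Local Model Training}
In round $t$, client $n$ sets $\om_{n,0}^t=\bw_n^{t-1}$ and computes
\begin{equation}\label{eq:gd}
\om_{n,i}^t=\om_{n,i-1}^t-\eta\nabla F_n(\om_{n,i-1}^t),
\quad i=1,\dots,I.
\end{equation}
Progress is measured at $\ob_I^t=\sum_n p_n\om_{n,I}^t$.

\subsubsection{Model Delivery and Aggregation}
Every trained model is sent to every other client. The $l$-th segments
form the matrix
\begin{equation}
\bW_l^t=[\om_{1,I}^t(l),\dots,\om_{N,I}^t(l)]^\dagger
\in\mathbb{R}^{N\times K}.
\end{equation}
Client $n$ averages the segments that it receives intact:
\begin{equation}\label{eq:agg}
\bw_n^t(l)=
\frac{\sum_{m\in\V}p_m e_{m,n,l}^t\,\om_{m,I}^t(l)}
{\sum_{m\in\V}p_m e_{m,n,l}^t}.
\end{equation}

\begin{assumption}\label{as:main}
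The losses and the learning rate satisfy the following conditions.
\begin{enumerate}
\item Each $F_n$ is $\mu$-strongly convex and $L$-smooth, with
$0<\mu\le L$. Thus, for all $\bx$ and $\by$,
\begin{align}
\tfrac{\mu}{2}\|\by-\bx\|^2
&\le F_n(\by)-F_n(\bx)-\langle\nabla F_n(\bx),\by-\bx\rangle\notag\\
&\le\tfrac{L}{2}\|\by-\bx\|^2.\label{eq:quad}
\end{align}
\item $0<\eta<1/L$.
\end{enumerate}
\end{assumption}

We measure heterogeneity by
$\sigma_*^2=\sum_n p_n\|\nabla F_n(\bw^*)\|^2$. The hypotheses
of~\cite{RA} consist of
\textbf{Assumption~\ref{as:main}}\footnote{Strong convexity has its
usual meaning. Assumption~1 of~\cite{RA} displays only a consequence of
it for gradients, but Appendix~D there uses both inequalities
in~\eqref{eq:quad}.} together with
\begin{equation}\label{eq:extra}
\eta<\tfrac{1}{2L},\qquad
\|\nabla F_n(\bx)-\nabla F(\bx)\|^2\le\sigma_n^2,\ \ \forall\bx,n.
\end{equation}
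In that case, we write $\bar\sigma^2=\sum_n p_n\sigma_n^2$.

\section{Convergence Analysis of R\&A D-FL}\label{sec:analysis}

We first state the bound to be proved. The routes enter it through
\begin{equation}\label{eq:Phi}
\Phi^t=\sum_l\|\bW_l^t\|^2
\sum_{n\in\V}\sum_{m\in\V}(1-\varrho_{m,n}^t)(p_m^2+p_m).
\end{equation}
Let $\E$ denote expectation over the packet errors of round $t-1$, given
the models trained in that round. Fix any $\tau>0$ (written
$\tau_\varrho$ in~\cite{RA}). The bound of \cite[Theorem~1]{RA} is
\begin{align}
\E\|\ob_I^t-\bw^*\|^2
\le{}&\zeta_1\|\ob_I^{t-1}-\bw^*\|^2+\zeta_2\bar\sigma^2\notag\\
&+\big(\zeta_3Np_{\max}^2+\zeta_3\eta Lp_{\max}\notag\\
&\quad+\zeta_4\|\mathrm{diag}(\sqrt{\bp}-\bp)\|^2\big)\Phi^{t-1}.
\label{eq:target}
\end{align}
With the abbreviations
\begin{align*}
a&=(1+\eta)(1+4L^2\eta), & b&=1-\tfrac32\mu\eta+2L\mu\eta^2,\\
c&=2\eta^2L^2+(L+\mu)\eta, & C&=\frac{2(1+\eta)c}{1+4L^2+4L^2\eta},
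\end{align*}
its coefficients are\footnote{In~\cite{RA}, the letter $\mu$ in $c$ is
typeset as $u$.}
\begin{subequations}\label{eq:zeta}
\begin{align}
\zeta_1&=b^{I-1}(1+\tau)(1-2\mu\eta+\eta^2L^2),\\
\zeta_2&=C\sum_{i=2}^{I}b^{I-i}(a^i-1),\label{eq:zeta2}\\
\zeta_3&=b^{I-1}(1+1/\tau)(1+\eta L),\\
\zeta_4&=ca^2\,\frac{a^{I-1}-b^{I-1}}{a-b}.
\end{align}
\end{subequations}
Under~\eqref{eq:extra}, we have $0<b<1<a$.

The coefficient~\eqref{eq:zeta2} needs a comment. At each epoch $i\ge2$,
the recursion in \cite[Lemma~5]{RA} multiplies the error by $b$ and adds
the heterogeneity term $C(a^i-1)\bar\sigma^2$. Appendix~A of~\cite{RA}
collects these terms into $\zeta_2\bar\sigma^2$, which
gives~\eqref{eq:zeta2}. The closed form printed in \cite[Lemma~1]{RA}
is instead
\begin{align}
\zeta_2^{\mathrm{pr}}
&=Ca^2\Big[\frac{a^{I-1}-b^{I-1}}{a-b}-\frac{a^{I-1}-1}{a-1}\Big]\notag\\
&=Ca^2\sum_{j=0}^{I-2}a^j\big(b^{I-2-j}-1\big).\label{eq:printed}
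\end{align}
The two values agree for $I=1$. However, $\zeta_2^{\mathrm{pr}}$ is zero
for $I=2$ and negative for $I\ge3$. Section~\ref{sec:example} shows
that~\eqref{eq:target} is false with this value for every $I\ge2$. We
therefore prove~\eqref{eq:target} with~\eqref{eq:zeta2}.

Our bound uses the two contraction factors
\begin{equation}\label{eq:ab}
\alpha=1-2\mu\eta+L\mu\eta^2,\quad
\beta=1-\tfrac32\mu\eta+\tfrac12L\mu\eta^2.
\end{equation}
Under \textbf{Assumption~\ref{as:main}}, they satisfy
$0<(1-\mu\eta)^2\le\alpha\le\beta\le1-\mu\eta$. Define
\begin{equation}\label{eq:kx}
\kappa=\alpha\beta^{I-1},\quad
\xi=(L+\mu)\eta^3\sum_{i=2}^{I}\beta^{I-i}(i-1)^2.
\end{equation}
The first lemma concerns training alone.

\begin{lemma}\label{lem:train}
Under \textbf{Assumption~\ref{as:main}}, for any starting models
$\bw_1^{t-1},\dots,\bw_N^{t-1}$,
\begin{equation}\label{eq:train}
\|\ob_I^t-\bw^*\|^2\le
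\kappa\sum_{n\in\V}p_n\|\bw_n^{t-1}-\bw^*\|^2+\xi\sigma_*^2.
\end{equation}
\end{lemma}
\begin{proof}
See \textbf{Appendix~\ref{app:train}}.
\end{proof}

The second lemma concerns aggregation alone.

\begin{lemma}\label{lem:agg}
For all $t$, $n$, and $l$, and every realization of the packet errors,
\begin{multline}\label{eq:aggbound}
\|\bw_n^t(l)-\ob_I^t(l)\|^2\\
\le\|\bW_l^t\|^2\sum_{m\in\V}(1-e_{m,n,l}^t)(p_m^2+p_m).
\end{multline}
\end{lemma}
\begin{proof}
See \textbf{Appendix~\ref{app:agg}}.
\end{proof}

Together, the two lemmas give the main result.

\begin{theorem}\label{thm:main}
Under \textbf{Assumption~\ref{as:main}}, for any routes, any $I\ge1$,
and any $\tau>0$,
\begin{align}
\E\|\ob_I^t-\bw^*\|^2
\le{}&(1+\tau)\kappa\|\ob_I^{t-1}-\bw^*\|^2+\xi\sigma_*^2\notag\\
&+(1+1/\tau)\kappa\,p_{\max}\Phi^{t-1}.\label{eq:main}
\end{align}
If~\eqref{eq:extra} also holds, each of these three terms is at most the
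corresponding term of~\eqref{eq:target}. In particular,
\eqref{eq:target} holds with the coefficients~\eqref{eq:zeta}.
\end{theorem}

\begin{proof}
By Young's inequality,
\begin{align*}
\|\bw_n^{t-1}-\bw^*\|^2\le{}&(1+\tau)\|\ob_I^{t-1}-\bw^*\|^2\\
&+(1+1/\tau)\|\bw_n^{t-1}-\ob_I^{t-1}\|^2.
\end{align*}
Summing~\eqref{eq:aggbound} over $l$ and $n$, and
using~\eqref{eq:marginal} and $p_n\le p_{\max}$, we get
\[
\E\sum_{n\in\V}p_n\|\bw_n^{t-1}-\ob_I^{t-1}\|^2\le p_{\max}\Phi^{t-1}.
\]
These two inequalities turn~\eqref{eq:train} into~\eqref{eq:main}.

Now assume~\eqref{eq:extra}. Since $\beta\le b$ and $\mu\le L$, we have
$(1+\tau)\kappa\le\zeta_1$, which settles the first term. Since also
$\alpha\le1$ and $Np_{\max}\ge1$, we have
$(1+1/\tau)\kappa p_{\max}\le\zeta_3Np_{\max}^2$. This settles the third
term, because $\zeta_3,\zeta_4\ge0$. For the second term,
$a-1=\eta(1+4L^2+4L^2\eta)$ and $a^j\ge(1+\eta)^j\ge j\eta$ give
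\begin{align*}
C(a^i-1)&=2(1+\eta)c\eta\sum_{j=0}^{i-1}a^j\\
&\ge c\eta^2 i(i-1)\ge(L+\mu)\eta^3(i-1)^2.
\end{align*}
Hence $\xi\le\zeta_2$. Finally, taking $\bx=\bw^*$ in~\eqref{eq:extra}
gives $\sigma_*^2\le\bar\sigma^2$.
\end{proof}

The comparison does not use the $\zeta_4$ term of~\eqref{eq:target}, so
that term can be deleted. Its derivation in \cite[Eq.~(14a)]{RA} appeals
to $\|A\|^2\le\|\mathbf{1}_NA\|^2$, where $\mathbf{1}_N$ is the all-ones
row vector. This inequality fails for $A=[1,-1]^\dagger$, and our proof
has no such step. Moreover, $\zeta_2$ and $\zeta_4$ grow like $a^I$,
whereas $\kappa<1$ and $\xi\le(L+\mu)(\eta I)^3/3$.

The routing rule of \cite[Proposition~1]{RA} is unaffected. The
right-hand side of~\eqref{eq:main} is nondecreasing in every E2E-PER, so
it is minimized by the routes with the lowest E2E-PERs.

\section{Numerical Example}\label{sec:example}

This section shows that $\zeta_2^{\mathrm{pr}}$ cannot be used
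in~\eqref{eq:target}. It is not needed for the proof of
\textbf{Theorem~\ref{thm:main}}.

\subsection{Setup}
Take $N=2$, $M=K=1$, $p_1=p_2=\frac12$, $0<\eta<\frac16$, and
\[
F_1(w)=w^2+w-\cos w,\quad F_2(w)=w^2-w+\cos w.
\]
Then $F(w)=w^2$ and $w^*=0$. We have $F_n''(w)=2\pm\cos w$ and
$|F_n'(w)-F'(w)|=1+\sin w$. Thus \textbf{Assumption~\ref{as:main}}
and~\eqref{eq:extra} hold with $\mu=1$, $L=3$, $\bar\sigma^2=4$, and
$\sigma_*^2=1$.

Let the links be error-free, so that $\Phi^{t-1}=0$, and let
$\bar\omega_I^{t-1}=0$. This state is reached from a suitable common
initial model. Indeed, the map performed by one error-free round has
derivative at least $(1-3\eta)^I>0$, and is therefore onto $\mathbb{R}$.

\subsection{Results}
With the printed coefficient, the right-hand side of~\eqref{eq:target}
equals $4\zeta_2^{\mathrm{pr}}$ for every $\tau$.
By~\eqref{eq:printed}, this is negative for $I\ge3$, so the inequality
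fails. For $I=2$, it is zero. In that case, the first epoch takes the
two clients to $-\eta$ and $\eta$, and the second gives
\[
\bar\omega_2^t=-\tfrac{\eta}{2}\big(F_1'(-\eta)+F_2'(\eta)\big)
=\eta\sin\eta\ne0.
\]
The inequality fails again, and changing the sign of
$\zeta_2^{\mathrm{pr}}$ would not repair it.

For $I=2$ and $\eta=0.1$, the true squared error is about $10^{-4}$. The
bound~\eqref{eq:main} equals $4\times10^{-3}$, while~\eqref{eq:target}
with the coefficient~\eqref{eq:zeta2} is about $3.09$.

\section{Conclusion}\label{sec:conclusion}

We have derived the one-round bound for R\&A D-FL, with its
heterogeneity coefficient corrected, from a single-client recursion and
a deterministic inequality for the normalized aggregation coefficients.
The argument needs neither independent packet errors nor a uniform bound
on the gradient divergence, and it removes the exponential dependence on
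the number of epochs. Since \textbf{Lemma~\ref{lem:train}} holds for any
starting models, a different aggregation rule requires only a
replacement for \textbf{Lemma~\ref{lem:agg}}.

\appendices

\section{Proof of Lemma~\ref{lem:train}}\label{app:train}

Let $\bg_n=\nabla F_n(\bw^*)$. We measure client $n$ at epoch $i$
against the point $\bw^*-i\eta\bg_n$, by setting
\[
\bu_{n,i}=\om_{n,i}^t-(\bw^*-i\eta\bg_n).
\]
Since $\sum_n p_n\bg_n=\nabla F(\bw^*)=\mathbf{0}$, Jensen's inequality
gives
\begin{equation}\label{eq:jensen}
\|\ob_I^t-\bw^*\|^2=\Big\|\sum_{n\in\V}p_n\bu_{n,I}\Big\|^2
\le\sum_{n\in\V}p_n\|\bu_{n,I}\|^2.
\end{equation}

Fix $n$, and let
$G(\bx)=F_n(\bx)-F_n(\bw^*)-\langle\bg_n,\bx-\bw^*\rangle$. This
function also satisfies~\eqref{eq:quad}, and
\begin{equation}\label{eq:G}
\tfrac{\mu}{2}\|\bx-\bw^*\|^2\le G(\bx)\le\tfrac{L}{2}\|\bx-\bw^*\|^2.
\end{equation}
By~\eqref{eq:G} and the upper bound in~\eqref{eq:quad},
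\begin{equation}\label{eq:grad}
0\le G\big(\bx-\tfrac1L\nabla G(\bx)\big)
\le G(\bx)-\tfrac{1}{2L}\|\nabla G(\bx)\|^2.
\end{equation}

For an epoch $i\in\{1,\dots,I\}$, write $\bx=\om_{n,i-1}^t$,
$\bu=\bu_{n,i-1}$, and $\bv=(i-1)\eta\bg_n$, so that
$\bx-\bu=\bw^*-\bv$. The update~\eqref{eq:gd} becomes
$\bu_{n,i}=\bu-\eta\nabla G(\bx)$. Therefore,
\begin{subequations}\label{eq:step}
\begin{align}
\|\bu_{n,i}\|^2
&=\|\bu\|^2-2\eta\langle\nabla G(\bx),\bu\rangle
+\eta^2\|\nabla G(\bx)\|^2\notag\\
&\le(1-\mu\eta)\|\bu\|^2-2\eta(1-\eta L)G(\bx)\notag\\
&\qquad+2\eta G(\bw^*-\bv)\label{eq:step-b}\\
&\le(1-\mu\eta)\|\bu\|^2-\mu\eta(1-\eta L)\|\bu-\bv\|^2\notag\\
&\qquad+\eta L\|\bv\|^2,\label{eq:step-c}
\end{align}
\end{subequations}
where~\eqref{eq:step-b} uses~\eqref{eq:grad} and the strong convexity
inequality
\[
\langle\nabla G(\bx),\bu\rangle\ge
G(\bx)-G(\bx-\bu)+\tfrac{\mu}{2}\|\bu\|^2,
\]
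and~\eqref{eq:step-c} uses~\eqref{eq:G} and $\eta L<1$.

For $i=1$, we have $\bv=\mathbf{0}$, so~\eqref{eq:step-c} reads
$\|\bu_{n,1}\|^2\le\alpha\|\bu_{n,0}\|^2$. For $i\ge2$, inserting
$\|\bu-\bv\|^2\ge\frac12\|\bu\|^2-\|\bv\|^2$ gives
\[
\|\bu_{n,i}\|^2\le\beta\|\bu_{n,i-1}\|^2
+(L+\mu)\eta^3(i-1)^2\|\bg_n\|^2.
\]
Since $\bu_{n,0}=\bw_n^{t-1}-\bw^*$, it follows that
\[
\|\bu_{n,I}\|^2\le\kappa\|\bw_n^{t-1}-\bw^*\|^2+\xi\|\bg_n\|^2.
\]
Substituting this into~\eqref{eq:jensen} proves~\eqref{eq:train}.
\hfill$\square$

\section{Proof of Lemma~\ref{lem:agg}}\label{app:agg}

Let $\R=\{m:e_{m,n,l}^t=1\}$ and $s=\sum_{m\in\R}p_m$. Since $n\in\R$,
we have $0<s\le1$. By~\eqref{eq:agg},
$\bw_n^t(l)-\ob_I^t(l)=(\bW_l^t)^\dagger\bl$, where $\lambda_m=-p_m$ for
$m\notin\R$ and $\lambda_m=(1-s)p_m/s$ for $m\in\R$. The numbers
$p_m/s$, $m\in\R$, are positive and add up to one, so their squares add
up to at most one. Hence
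\begin{align*}
\|\bl\|^2&\le\sum_{m\notin\R}p_m^2+(1-s)^2\\
&\le\sum_{m\notin\R}p_m^2+(1-s)=\sum_{m\notin\R}(p_m^2+p_m).
\end{align*}
Now~\eqref{eq:aggbound} follows from
$\|(\bW_l^t)^\dagger\bl\|\le\|\bW_l^t\|\,\|\bl\|$.
\hfill$\square$

\end{document}
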